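# Reversible Embedding in Multiple Access Channels: Capacity for Weakly Correlated, Identifiable Hosts and the Exact Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In reversible information embedding (IE) over a multiple access channel (MAC), separate encoders hide messages in their hosts under distortion constraints, and one decoder recovers every message and every host. Kotagiri and Laneman gave a single-letter inner bound for this problem and proved it tight for independent hosts. This paper treats correlated hosts, with finite alphabets and any number of encoders.

The inner bound is first shown to be the capacity region, for all distortion constraints, if the hosts are linearly identifiable from the channel output and their law is close to a product law of full support. Almost every host-dependent channel with a large enough output alphabet has this identifiability property. Next, for a prescribed noisy view of the hosts, a single-letter condition is shown to be necessary and sufficient for tightness on every channel that provides the view. Over all channels and distortion constraints, the supremum of the sum-rate gap is exactly Wyner's common information of the hosts.

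The paper also considers the sum rate for weakly correlated hosts when the channel depends only on the embedded signals. For a positive channel of full row rank, the bound is tight at the distortions of an optimal priced embedding, provided that the optimum for independent hosts is strictly invertible. For two encoders whose unique optimal embedding is not invertible, it loses at first order in the correlation under an explicit nondegeneracy condition.

## I. Introduction

Reversible IE places a message in a host signal in such a way that the receiver can read the message and also restore the host [2]. When several encoders work on related hosts, such as different recordings of one scene, the correlation has two effects. It makes the hosts cheaper to describe. It also lets the encoders coordinate, because each embedded symbol may depend on the whole host sequence. Single-letter coding accounts for the first effect and only part of the second. This paper studies when the remaining part has value, and how large that value can be.

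### A. Reversible IE with Correlated Hosts

Kotagiri and Laneman [1] studied MAC IE with recovery of both hosts as their Case C. They found the capacity region for independent hosts. For correlated hosts their outer bound allows arbitrarily correlated channel inputs, and it need not meet their inner bound.

The model contains the transmission of correlated sources over a MAC, where the single-letter scheme of Cover, El Gamal, and Salehi [3] can be suboptimal [4]. Necessary conditions for that problem were given by Kang and Ulukus [5], Lapidoth and Wigger [6], and Güler, Gündüz, and Yener [7]. The last two condition on a variable that makes the sources independent, and we use the same device.

Gündüz, Erkip, Goldsmith, and Poor [8] solved the source-independent MAC when the sources are independent given the decoder's side information. Lapidoth and Ni [9] recently solved a state-dependent MAC with causal encoders and nearly lossless state recovery, when the state consists of independent common and private parts. Both results rest on exact conditional independence. In [9], and in [10] for a decoder that knows the state, past states serve as an auxiliary variable.

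Our converse conditions on a decoupling sequence at every time *except the current one*. This leaves the law of the current host sample unchanged, which is needed when the channel or the distortion depends on that sample.

### B. Summary of Results

*1) General channels:* Section II gives an outer bound over the same input laws as the inner bound of [1] (Theorem 1). It then treats three cases.

- **Identifiable hosts.** The inner bound is the capacity region if the host law has full support and a channel parameter and a host parameter have product less than one (Theorem 2). For each channel with linearly independent rows, this covers a neighborhood of every product law of full support.
- **A prescribed view.** The inner bound is tight for all channels with a given view of the hosts, and all distortion constraints, if and only if a single-letter function vanishes (Theorem 3). For uniform binary hosts with correlation $\rho\in(0,1)$, revealed to the decoder with probability $\theta$, the threshold is $\theta=2\rho/(1+\rho)$.
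- **No prescribed view.** The worst-case gap is determined in every direction of the rate space (Theorem 4). Passing to any fixed number of letters does not reduce it.

*2) Host-independent attacks:* Section III considers the sum rate near independent hosts. Under the regularity conditions stated there, the bound is tight for strictly invertible optimal embeddings (Theorem 5) and loses at first order for two non-invertible ones (Theorem 6). The loss occurs already for binary hosts, Hamming distortion, and the adder channel.

We do not determine the capacity region for every host law and channel.

### C. Notation

All alphabets are finite, and logarithms are to base two unless stated otherwise. The binary entropy function is $h$, and $[k]=\{1,\dots,k\}$. For $A\subseteq[K]$, we write $S_A=(S_k)_{k\in A}$, $R(A)=\sum_{k\in A}R_k$, and $B=[K]\setminus A$. Also $S_{>k}=(S_{k+1},\dots,S_K)$ and $U_{\ge k}=(U_k,\dots,U_K)$. Time appears in parentheses. Thus $S^n=(S(1),\dots,S(n))$, and $S^{-i}$ is this sequence with $S(i)$ deleted. The all-ones vector is $\mathbf 1$.

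## II. MAC IE with Correlated Hosts

The host vectors $S(i)$ are i.i.d. copies of $S=(S_1,\dots,S_K)$, which has law $p$ on $\mathcal S=\prod_k\mathcal S_k$. Encoder $k$ knows $S_k^n$ and a uniform message $W_k\in[M_k]$. The messages are independent of each other and of the hosts. The channel is memoryless with law $\omega(y|x,s)$. We write $T_k=(X_k,S_k)$.

Host recovery may be impossible even at zero rate [1]. To cover this situation, we allow a noiseless link from each encoder and subtract its rate from the message rate.

**Definition 1.** A *code* of length $n$ consists of encoders $(W_k,S_k^n)\mapsto(X_k^n,J_k)$, with $J_k\in[L_k]$, and a decoder that estimates all messages and $S^n$ from $(Y^n,J_1,\dots,J_K)$. Its distortions are $D_k=\frac1n\sum_i\mathbb E\,d_k(S_k(i),X_k(i))$, for given nonnegative functions $d_k$.

**Definition 2.** A vector $R\in\mathbb R^K$ is *achievable* at distortion $\Delta$ if there are codes of lengths $n\to\infty$ whose error probability vanishes, for which $\frac1n\log M_k$ is bounded and
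$$\liminf\tfrac1n\log(M_k/L_k)\ge R_k,\qquad \limsup D_k\le\Delta_k .$$
The capacity region $\mathcal C(\Delta)$ is the closure of the set of achievable vectors.

**Definition 3.** An *input law* is a distribution
$$P=p(q)\,p(s)\prod_k p(x_k|s_k,q)\;\omega(y|x,s).$$
Let $\mathcal P(\Delta)$, assumed nonempty, be the set of input laws with $\mathbb E\,d_k(S_k,X_k)\le\Delta_k$ for all $k$. Put
$$F_P(A)=I(T;Y|T_B,Q)-H(S|S_B).\tag{1}$$
The region $\mathcal R_1(\Delta)$ consists of all $R$ such that, for some $P\in\mathcal P(\Delta)$, $R(A)\le F_P(A)$ for every $A$. Applying this definition to blocks of $m$ letters and dividing by $m$ gives $\mathcal R_m(\Delta)$.

For $K=2$, $\mathcal R_1$ is the inner bound of [1, Theorem 1], with its boundary included. For a nonzero vector $\lambda\ge0$, let $\sigma(\lambda)$ and $\sigma_m(\lambda)$ be the suprema of $\lambda\cdot R$ over $\mathcal C(\Delta)$ and $\mathcal R_m(\Delta)$. Whenever $\lambda$ is fixed, we number the encoders so that $\lambda_1\ge\dots\ge\lambda_K$, and put $\delta_k=\lambda_k-\lambda_{k+1}$ with $\lambda_{K+1}=0$.

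The next proposition collects the achievability result of [1] and some standard consequences.

**Proposition 1.**

a) $\mathcal R_m(\Delta)\subseteq\mathcal C(\Delta)$ for every $m$.

b) $\sigma_1(\lambda)=\max_{P\in\mathcal P(\Delta)}\sum_k\delta_kF_P([k])$. Moreover, $\mathcal C(\Delta)=\mathcal R_1(\Delta)$ if and only if $\sigma(\lambda)=\sigma_1(\lambda)$ for all $\lambda$.

c) If $\mathcal C(\Delta)$ contains a strictly positive vector, then the capacity region without links, as defined in [1], is $\mathcal C(\Delta)\cap\mathbb R_+^K$.

**Proof:** See Appendix A.

**Definition 4.** A variable $V$ *decouples* the hosts if $S_1,\dots,S_K$ are independent given $V$. A variable $Z$, drawn from $Y$ by a kernel $a(z|y)$, is a *view* of the hosts if $\sum_y a(z|y)\omega(y|x,s)$ does not depend on $x$. We denote this sum by $p(z|s)$.

A constant is always a view. Side information about the hosts at the decoder, included in the channel output, is another example.

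**Theorem 1.** Let $Z$ be a view, and let $V$ be a decoupling variable with any joint law with $(S,Z)$. For every $R\in\mathcal C(\Delta)$ there is $P\in\mathcal P(\Delta)$ such that
$$R(A)\le F_P(A)+I(S;V|S_B,Z)\qquad\text{for all }A\subseteq[K].$$

**Proof:** See Appendix B.

### A. Identifiable Hosts

The channel *identifies the hosts* if there are real numbers $e(s|y)$, possibly negative, such that
$$\sum_s e(s|y)=1,\qquad \sum_y e(s'|y)\,\omega(y|x,s)=1\{s'=s\}\tag{2}$$
for all values of the free variables. For such a channel, and for $p$ of full support, define
$$\nu(\omega)=\min_e\max_y\sum_s\max\{0,-e(s|y)\},\qquad 
\Lambda(p)=\inf_{V\text{ decoupling}}\ \max_{v,s,s'}\frac{p(v|s)}{p(v|s')}.$$
The number $\nu(\omega)$ is the value of a linear program. For independent hosts, $\Lambda(p)=1$.

**Theorem 2.** Suppose that $p$ has full support, that $\omega$ identifies the hosts, and that
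$$\nu(\omega)\,\big(\Lambda(p)-1\big)<1 .$$
Then $\mathcal C(\Delta)=\mathcal R_1(\Delta)$ for all distortion measures and all $\Delta$.

**Corollary 1.** Let $p_0$ be a product law of full support. The conclusion of Theorem 2 holds in each of the following cases.

a) The channel identifies the hosts, and $p$ lies in a neighborhood of $p_0$ that depends on the channel.

b) The pair $(p,\omega)$ lies in a suitable neighborhood of $(p_0,\omega_0)$, where the rows $\omega_0(\cdot|x,s)$ are linearly independent. Almost every channel with $|\mathcal Y|\ge|\mathcal X||\mathcal S|$ has such rows.

c) The law $p$ is any law of full support, and the channel identifies the hosts with $\nu(\omega)$ below a positive constant that depends on $p$.

**Proof:** See Appendix C.

*Remarks*

- The decoder is not given a variable that makes the hosts independent. It produces one by adding noise to its own observation.
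- Suppose that each embedded symbol is a one-to-one function of $(X_k,S_k)$, as when a bit is appended to a host sample. Then every attack on the embedded symbols with an invertible transition matrix is covered by part b).
- Suppose that $Y$ quantizes $\sum_k(a_kX_k+b_kS_k)$ plus Gaussian noise into at least $N=|\mathcal X||\mathcal S|$ intervals, and that the $N$ noiseless values are distinct. A nontrivial combination of the $N$ Gaussian densities has at most $N-1$ zeros, so it cannot integrate to zero on every interval. Hence part b) applies.

### B. A Prescribed View of the Hosts

Fix $p(s)$ and $p(z|s)$. For a decoupling variable $V$ and a tuple $U=(U_1,\dots,U_K)$ with $U\leftrightarrow S\leftrightarrow(V,Z)$, define
$$G_\lambda(V,U)=\sum_{k=1}^K\delta_k\big[I(U_{\ge k};V|S_{>k})-I(U_{\ge k};Z|S_{>k})\big],\qquad 
g(\lambda)=\inf_V\sup_U G_\lambda(V,U).$$
A constant $U$ shows that $g(\lambda)\ge0$.

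**Theorem 3.**

a) If $g(\lambda)=0$, then $\sigma(\lambda)=\sigma_1(\lambda)$ for every channel with the view $p(z|s)$ and all distortion constraints.

b) For every $m$ and $\epsilon>0$, there are a channel with output $(Y,Z)$ and law $\omega(y|x)p(z|s)$, and distortion constraints, for which
$$\sigma(\lambda)\ge\sigma_m(\lambda)+g(\lambda)-\epsilon .$$

Consequently, $\mathcal R_1$ is the capacity region for every channel with this view and all distortion constraints if and only if $g(\lambda)=0$ for all $\lambda$.

**Proof:** See Appendix D.

**Corollary 2.** Let $S_1,S_2$ be uniform on $\{-1,1\}$ with $\mathbb E S_1S_2=\rho\in(0,1)$. Let $Z$ equal $(S_1,S_2)$ with probability $\theta$ and be an erasure otherwise. Then $\mathcal R_1$ is the capacity region for every channel with this view and all distortion constraints if and only if
$$\theta\ge\frac{2\rho}{1+\rho}.$$

**Proof:** See Appendix E.

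*Remarks*

- The condition $g=0$ compares $Z$ with a decoupling variable in a fixed-input form of the less noisy order [13].
- The Markov condition $S_1\leftrightarrow Z\leftrightarrow S_2$ of [8] corresponds to the choice $V=Z$. In Corollary 2 that condition holds only at $\theta=1$.
- The gap in part b) does not depend on allowing negative rates. Adding to the channel a noiseless link of rate $\log L$ from each encoder adds $\log L$ to every achievable rate, and at most $|A|\log L$ to each bound (1).

### C. No Prescribed View

**Theorem 4.** For every host law $p$, every $\lambda$, and every $m\ge1$,
$$\sup\big[\sigma(\lambda)-\sigma_m(\lambda)\big]=\inf_{V\text{ decoupling}}\ \sum_k\delta_k\,I(S;V|S_{>k}),$$
where the supremum is over all channels and distortion constraints. For the sum rate, the right side is Wyner's common information $\inf_V I(S;V)$ [11], [12].

**Proof:** Take $Z$ constant. Theorem 1 gives the upper bound, since $\lambda\cdot R=\sum_k\delta_kR([k])$ and $\sigma_m\ge\sigma_1$. By data processing, $U_K=S$ maximizes $G_\lambda(V,U)$, so the right side equals $g(\lambda)$. Theorem 3 b) gives the lower bound. ∎

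*Remarks*

- A decoupling variable satisfies $I(S;V)\ge I(S_k;S_{[K]\setminus\{k\}})$ for every $k$. Thus independent hosts are the only ones for which the bound of [1] is always tight.
- With a nontrivial view and $g(\lambda)>0$, Theorems 1 and 3 bound the worst-case gap from both sides. We do not claim that these bounds coincide.

## III. Host-Independent Attacks

Now let the channel be $\omega(y|x)$. Every view is then independent of the hosts, and only the distortion constraints tie the output to them.

Fix prices $\mu_k\ge0$ and a product host law $p_0$ of full support. For kernels $\kappa=(\kappa_k(x_k|s_k))_k$, put
$$\mathcal L_p(\kappa)=I(X;Y)-\sum_k\mu_k\,\mathbb E\,d_k(S_k,X_k),\qquad 
\iota(x)=D\big(\omega(\cdot|x)\,\|\,p_Y\big),$$
where $p_Y$ is the output law under $(p,\kappa)$. We call $x_k$ a *best response* to $s_k$ if it maximizes
$$\mathbb E\big[\iota(x_k,X_{[K]\setminus\{k\}})\,\big|\,S_k=s_k\big]-\mu_kd_k(s_k,x_k).\tag{3}$$
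When $\omega$ is positive, the first-order conditions say that a maximizer of $\mathcal L_p$ uses only best responses.

### A. Invertible Embedding

**Definition 5.** The optimum at $p_0$ is *strictly invertible* if there are maps $\gamma_k:\mathcal X_k\to\mathcal S_k$ such that, at every maximizer of $\mathcal L_{p_0}$, each best response $x_k$ to $s_k$ satisfies $\gamma_k(x_k)=s_k$.

**Theorem 5.** Let $\omega(y|x)$ be positive with linearly independent rows, and let the optimum at $p_0$ be strictly invertible. For all $p$ sufficiently close to $p_0$, the following holds. If $\kappa$ maximizes $\mathcal L_p$ and $\Delta$ is its distortion vector, then
$$\sigma(\mathbf 1)=\sigma_1(\mathbf 1)=I(X;Y)-H(S),$$
with the right side evaluated under $(p,\kappa)$.

**Proof:** See Appendix F.

*Remarks*

- The hypothesis concerns only the single-letter problem with independent hosts. The codes in the converse may use all input symbols.
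- Since $0\le\iota\le\log(1/\min\omega)$, the hypothesis holds, for example, if $\mu_k[d_k(s,x)-\min_{x'}d_k(s,x')]>\log(1/\min\omega)$ whenever $\gamma_k(x)\ne s$.

### B. Non-Invertible Embedding

**Theorem 6.** Let $K=2$. Suppose that $\mathcal L_{p_0}$ has a unique maximizer $\kappa$, with positive output law and distortion vector $\Delta$. Let $p_c=p_0+c\,\xi$, where both marginals of $\xi$ are zero. Let $\phi_k,\psi_k$ be functions of $T_k$ with values in $[-1,1]$ such that, under $(p_0,\kappa)$,
$$\mathbb E[\phi_k|S_k]=0,\qquad \mathbb E[\psi_k|X_k]=0 .$$
Under the same law, put
$$\alpha=\mathbb E[\phi_1\phi_2\,\iota(X)],\qquad 
\beta=\sum_s\xi(s)\,\mathbb E[\psi_1|S_1=s_1]\,\mathbb E[\psi_2|S_2=s_2].$$
Then, for hosts $p_c$ and distortion $\Delta$,
$$\sigma(\mathbf 1)-\sigma_1(\mathbf 1)\ge\tfrac12|\alpha\beta c|-o(|c|)\qquad\text{as }c\to0.$$

**Corollary 3.** Let $S_1,S_2$ be Bernoulli($\pi$) with covariance $c$. Let the inputs be binary and $Y=X_1+X_2\in\{0,1,2\}$. Allow each encoder Hamming distortion $\Delta$, where $\pi,\Delta>0$ and $r=\pi+\Delta<1/2$. Then
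$$\sigma(\mathbf 1)-\sigma_1(\mathbf 1)\ge\frac{\Delta^4(1-r)^2}{r^2(1-\pi)^4}\,|c|-o(|c|).$$
If $h(\pi)<h(r)-r(1-r)$, this gain is obtained at positive rates without links.

**Proof:** See Appendix G.

*Remarks*

- The function $\psi_k$ carries information about one host sample that the embedded symbol does not show. The encoders use it to coordinate on another sample.
- Corollary 3 shows that identifiability cannot be dropped from Corollary 1 a).

## Appendix

### A. Proof of Proposition 1

For an input law, $H(T_A|T_B,Q)=H(S|S_B)+\sum_{k\in A}H(X_k|S_k,Q)$. Hence
$$F_P(A)=\sum_{k\in A}H(X_k|S_k,Q)-H(T_A|T_B,Y,Q).\tag{4}$$

*Part a).* First let $R\ge0$ satisfy $R(A)<F_P(A)$ for all nonempty $A$. We use the scheme of [1], without links.

- **Code construction:** Draw $Q^n$ i.i.d. For each $k$ and each pair $(w_k,s_k^n)$, independently draw a codeword from $\prod_ip(x_k(i)|s_k(i),Q(i))$.
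- **Decoding:** Find the unique messages and hosts that, with their codewords, are jointly typical with $(Q^n,Y^n)$.
- **Probability of error:** The true tuple is typical with high probability. Consider the candidates whose pair $(w_k,s_k^n)$ is wrong exactly for $k\in A$. Given the hosts and $Q^n$, their codewords for $k\in A$ are independent of the transmitted codewords and the output. Sum the codeword probabilities over all $t_A^n$ typical with $(Q^n,T_B^n,Y^n)$. By (4), the expected number of typical candidates is at most $2^{n(R(A)-F_P(A)+\epsilon)}$, which vanishes for small $\epsilon$.
- **Average distortions:** Typicality gives $D_k\le\Delta_k+\epsilon$ for large $n$, and we let $\epsilon\to0$.

For general $R$, apply this result to the channel augmented by noiseless links with uniform inputs on $[L]$. The bounds increase by $|A|\log L$, and $R_k+\log L\ge0$ for large $L$. Applying the argument to blocks proves a).

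*Part b).* By (4), $F_P$ is submodular and $F_P(\emptyset)=0$. For such a function, the maximum of $\lambda\cdot R$ subject to $R(A)\le F_P(A)$ is $\sum_k\delta_kF_P([k])$ [14].

The vector formed by the values $F_P(A)$ and the distortions is an average over $Q$ of a continuous function of the kernels. These vectors therefore form a compact convex set. So $\mathcal R_1$ is closed, convex, and closed under decreasing coordinates, which proves b).

We will also use the following consequence. If input laws $P_n$ have distortions at most $\Delta+o(1)$, then along a subsequence $F_{P_n}\to F_P$ for some $P\in\mathcal P(\Delta)$.

*Part c).* A code defines an input law for blocks of length $n$, with constant $Q$. Let $F^{(n)}$ be its function (1). By Fano's inequality,
$$\begin{aligned}
\sum_{k\in A}\log M_k+nH(S|S_B)&\le I(W_A,S^n;Y^n,J_A|W_B,S_B^n)+o(n)\\
&\le I(T^n;Y^n|T_B^n)+\sum_{k\in A}\log L_k+o(n).
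\end{aligned}$$
Thus every achievable $R$ satisfies
$$nR(A)\le F^{(n)}(A)+o(n).\tag{5}$$

Let $R\ge0$ and $R^+>0$ lie in $\mathcal C(\Delta)$. Take $t\in(0,1)$ and $0<\epsilon<t\min_kR_k^+$. By (5) and the inclusion $\mathcal R_n\subseteq\mathcal R_{nn'}$, both $R-\epsilon\mathbf 1$ and $R^+-\epsilon\mathbf 1$ lie in one region $\mathcal R_m(\Delta+\epsilon\mathbf 1)$. By convexity, $(1-t)R$ satisfies its inequalities strictly. It is therefore achievable without links at distortion $\Delta+\epsilon\mathbf 1$. Let $\epsilon\to0$ and then $t\to0$. The reverse inclusion is immediate. ∎

### B. Proof of Theorem 1

For any input law and any view, the chains $(Q,T)\leftrightarrow Y\leftrightarrow Z$, $(Q,X)\leftrightarrow S\leftrightarrow Z$, and $(Q,X_B)\leftrightarrow S_B\leftrightarrow S$ hold. Therefore
$$I(T;Y|T_B,Q)=I(S;Z|S_B)+I(T;Y|T_B,Z,Q),$$
and so
$$F_P(A)=I(T;Y|T_B,Z,Q)-H(S|S_B,Z).\tag{6}$$

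Given a code, draw each $Z(i)$ from $Y(i)$ by the kernel of the view. Then draw $V(i)$ from $p(v|S(i),Z(i))$. All these draws use fresh randomness. Let $\Theta$ be uniform on $[n]$ and independent of everything else. Put $Q=(\Theta,V^{-\Theta})$, and let $\bar P$ be the law of $(Q,T(\Theta),Y(\Theta))$.

**Lemma 1.** $\bar P$ is an input law with the same distortions as the code, and
$$F^{(n)}(A)-nF_{\bar P}(A)=H(Y^n|T_B^n,Z^n)-\sum_iH\big(Y(i)\,\big|\,T_B(i),Z(i),V^{-i}\big).\tag{7}$$

**Proof:** Given the messages and $S^n$, the triples $(Y(i),Z(i),V(i))$ are independent over $i$. Because $Z$ is a view, the pair $(Z(i),V(i))$ has conditional law $p(z,v|S(i))$. Hence the triples $(S(i),Z(i),V(i))$ are i.i.d. and independent of the messages, whatever the code.

Condition on $V^{-i}$. Then $S(i)$ still has law $p$. Since $V$ decouples the hosts, the $K$ pairs $(W_k,S_k^{-i})$ are independent of each other and of $S(i)$. The symbol $X_k(i)$ is a function of the $k$th pair and $S_k(i)$. So the conditional law of $X(i)$ given $S(i)$ is a product of kernels, as Definition 3 requires. Also $(Y(i),Z(i))\leftrightarrow T(i)\leftrightarrow V^{-i}$. Thus $\bar P$ is an input law, and its distortions are those of the code.

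Apply (6) to $F^{(n)}$ and to $F_{\bar P}$. The host entropies cancel in the difference, and so does the term $H(Y^n|T^n,Z^n)=\sum_iH(Y(i)|T(i),Z(i))$. This gives (7). ∎

We can now bound the first term of (7):
$$\begin{aligned}
H(Y^n|T_B^n,Z^n)&=H(Y^n|T_B^n,Z^n,V^n)+I(Y^n;V^n|T_B^n,Z^n)\\
&\overset{(a)}\le\sum_iH\big(Y(i)|T_B(i),Z(i),V^{-i}\big)+H(V^n|S_B^n,Z^n)-H(V^n|T^n,Y^n,Z^n)\\
&\overset{(b)}=\sum_iH\big(Y(i)|T_B(i),Z(i),V^{-i}\big)+nI(S;V|S_B,Z),
\end{aligned}$$
where (a) holds because conditioning reduces entropy, and (b) follows from the construction of $V^n$.

By (5) and (7), $R(A)\le F_{\bar P}(A)+I(S;V|S_B,Z)+o(1)$ for every $A$. The compactness noted in Appendix A completes the proof. ∎

### C. Proof of Theorem 2 and Corollary 1

Choose $e$ attaining $\nu=\nu(\omega)$. Choose a decoupling variable $V$ whose ratios $p(v|s)/p(v|s')$ are at most $\Lambda'$, where $\nu(\Lambda'-1)\le1$. Define
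$$a(v|y)=\sum_se(s|y)\,p(v|s).$$
These numbers sum to one over $v$. Let $\nu_y\le\nu$ be the total negative mass of $e(\cdot|y)$, and let $b_v=\min_sp(v|s)$. Then
$$a(v|y)\ge(1+\nu_y)b_v-\nu_y\Lambda'b_v\ge0 .$$
So $a$ is a kernel, and (2) gives $\sum_ya(v|y)\omega(y|x,s)=p(v|s)$. Thus $V$ is itself a view. Theorem 1 with $Z=V$ proves Theorem 2.

**Lemma 2.** $\Lambda(p)$ is finite for every $p$ of full support. If $p_0=\prod_kp_{0,k}$ has full support, then $\Lambda(p)\to1$ as $p\to p_0$.

**Proof:** For $0<t<1$ and $v,s\in\mathcal S$, let
$$N_t(s|v)=\prod_k\big[t\,1\{s_k=v_k\}+(1-t)p_{0,k}(s_k)\big].$$
This stochastic matrix is positive and invertible, and $p_0N_t=p_0$. Whenever $pN_t^{-1}$ is positive, it is the law of a decoupling variable $V$ with $p(s|v)=N_t(s|v)$. For this variable,
$$\frac{p(v|s)}{p(v|s')}=\frac{N_t(s|v)\,p(s')}{N_t(s'|v)\,p(s)}.$$
For fixed $p$, we have $pN_t^{-1}\to p$ as $t\to1$, which proves finiteness. For fixed $t$, we have $pN_t^{-1}\to p_0$ as $p\to p_0$. Letting $p\to p_0$ and then $t\to0$ sends every ratio to one. ∎

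Parts a) and c) of Corollary 1 follow. For part b), regard $\omega$ as a matrix with rows indexed by $(x,s)$. If these rows are independent, then $\omega^{\mathsf T}(\omega\omega^{\mathsf T})^{-1}$ is a right inverse that is continuous in $\omega$. It gives a solution $e$ of the second equation in (2). Adding $(1-\sum_{s'}e(s'|y))/|\mathcal S|$ to each $e(s|y)$ enforces the first equation and preserves the second. Hence $\nu$ is bounded near $\omega_0$, and Lemma 2 applies. ∎

### D. Proof of Theorem 3

#### 1) Converse

The following lemma uses the telescoping argument familiar from the comparison of channels [13].

**Lemma 3.** Suppose that $\sup_UG_\lambda(V,U)\le\epsilon$. Let $(S,Z,V)^m$ be i.i.d., and let $U\leftrightarrow S^m\leftrightarrow(Z^m,V^m)$. Then
$$\sum_k\delta_k\big[H(U_{\ge k}|S_{>k}^m,Z^m)-H(U_{\ge k}|S_{>k}^m,V^m)\big]\le m\epsilon .$$

**Proof:** Replace $Z(j)$ by $V(j)$ in the conditioning, for $j=1,\dots,m$ in turn. At step $j$, put
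$$O=(V(1),\dots,V(j-1),Z(j+1),\dots,Z(m)),$$
$$U_K'=(U_K,O),\qquad U_k'=(U_k,S_{k+1}^{-j})\quad(k<K).$$
Then $U'_{\ge k}=(U_{\ge k},O,S_{>k}^{-j})$ and $U'\leftrightarrow S(j)\leftrightarrow(Z(j),V(j))$. The pair $(O,S^{-j})$ is independent of $(S(j),Z(j),V(j))$. The change at step $j$ is therefore
$$\sum_k\delta_k\big[H(U'_{\ge k}|S_{>k}(j),Z(j))-H(U'_{\ge k}|S_{>k}(j),V(j))\big]=G_\lambda(V,U')\le\epsilon .\qquad∎$$

Suppose that $g(\lambda)=0$. Given a code of length $n$, choose $V$ with $\sup_UG_\lambda(V,U)\le n^{-2}$, and use the construction of Lemma 1.

Fix $i$. Apply Lemma 3 to the other $n-1$ times, with $U_K=(Y(i),Z(i))$ and $U_k=T_{k+1}(i)$ for $k<K$. The required Markov chain follows from the first paragraph of the proof of Lemma 1.

Given $S_{>k}^{-i}$, the pair $(T_{>k}(i),Z(i))$ is independent of $(Z^{-i},V^{-i})$. Its entropy therefore cancels in Lemma 3, and we obtain
$$\sum_k\delta_kH\big(Y(i)|T_{>k}(i),S_{>k}^{-i},Z^n\big)\le\sum_k\delta_kH\big(Y(i)|T_{>k}(i),Z(i),V^{-i}\big)+\frac1n ,$$
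after dropping $S_{>k}^{-i}$ from the conditioning on the right.

The sum over $i$ of the left side is at least $\sum_k\delta_kH(Y^n|T_{>k}^n,Z^n)$. By (7),
$$\sum_k\delta_kF^{(n)}([k])\le n\sum_k\delta_kF_{\bar P}([k])+1 .$$
Now (5), compactness, and Proposition 1 b) give $\sigma(\lambda)\le\sigma_1(\lambda)$. This proves part a).

#### 2) Extremal channels

We build a channel matched to uncoded transmission of the hosts, in the spirit of [17]. For a kernel $u$ from $\mathcal S$ to tuples $U$, and any law $r$ on $\mathcal S$, let
$$\Phi_u(r)=\sum_k\delta_k\,I_r(S;U_{\ge k}|S_{>k}),$$
where the subscript means that $S\sim r$. Then
$$G_\lambda(V,U)=\mathbb E\,\Phi_u(p_{S|Z})-\mathbb E\,\Phi_u(p_{S|V}).$$

**Lemma 4.** For every $\epsilon>0$, there are a kernel $u$ and a vector $\ell\in\mathbb R^{\mathcal S}$ such that every product law $r$ satisfies
$$\Phi_u(r)+\ell\cdot r\le\mathbb E\,\Phi_u(p_{S|Z})+\ell\cdot p-g(\lambda)+3\epsilon .$$

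**Proof:** A conditional entropy $H(S|\cdot)$ is continuous in total variation, with a modulus that depends only on $|\mathcal S|$ [15]. So the functions $\Phi_u$ are uniformly bounded and equicontinuous. Choose among them a finite $\epsilon$-net $\Phi_1,\dots,\Phi_J$ in the supremum norm, and let $b_j=\mathbb E\,\Phi_j(p_{S|Z})$.

Let $\mathcal D$ be the convex hull of the points $(r,\Phi_1(r),\dots,\Phi_J(r))$, where $r$ ranges over product laws. This set is compact. Each point $(p,y)\in\mathcal D$ comes from a decoupling variable $V$, with $y_j=\mathbb E\,\Phi_j(p_{S|V})$. By the definition of $g$ and the net property, $b_j-y_j>g(\lambda)-3\epsilon$ for some $j$. Hence $\mathcal D$ is disjoint from the closed convex set
$$\{(p,y):\ y_j\ge b_j-g(\lambda)+3\epsilon\ \text{ for all }j\}.$$

Separate the two sets strictly by a functional $\ell\cdot r+\sum_ja_jy_j$ that is smaller on $\mathcal D$. Every $a_j$ is nonnegative, because the second set is unbounded in each $y_j$. The $a_j$ are not all zero, because $p$ is a mixture of point masses, which are product laws. Normalize so that $\sum_ja_j=1$.

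Let $u$ choose $j$ with probability $a_j$, apply the $j$th kernel, and append $j$ to $U_K$. Then $\Phi_u=\sum_ja_j\Phi_j$, and the separation inequality is the claim. ∎

**The basic channel.** Take $u$ and $\ell$ from Lemma 4, and put
$$\ell_0(s)=\sum_k\delta_kH(U_1,\dots,U_{k-1}|U_{\ge k},S=s).$$
Choose $c_0$ so that $\eta(s)=(c_0-\ell(s)-\ell_0(s))/\lambda_1$ is nonnegative for all $s$. Choose $M$ so large that $\eta\le\log M$ and every $U_k$ can be labeled by elements of $\mathbb Z_M$.

The inputs are $X_k=(\hat S_k,C_k)\in\mathcal S_k\times\mathbb Z_M$. The channel draws $(U_1,\dots,U_K)$ from $u(\cdot|\hat S)$. Independently given $\hat S$, it draws $U_0\in\mathbb Z_M$ from a law of entropy $\eta(\hat S)$. Its output is
$$Y=(U_0+C_1,\ U_1+C_2,\ \dots,\ U_{K-1}+C_K,\ U_K).$$

Given $X_{>k}$, the output is equivalent to its first $k$ entries together with $U_{\ge k}$. Therefore
$$I(X;Y|X_{>k})\le k\log M+H(U_{\ge k}|\hat S_{>k})-H(U_0,\dots,U_K|\hat S).$$
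If $\hat S\sim r$, it follows that
$$\sum_k\delta_kI(X;Y|X_{>k})\le\Phi_u(r)+\ell\cdot r+c_1,\qquad c_1=\sum_kk\delta_k\log M-c_0 .\tag{8}$$
Equality holds when the $C_k$ are uniform and independent of each other and of $\hat S$.

Let $\Psi_0\ge0$ be the maximum of the left side of (8) over independent inputs. Let
$$\Psi^*=\sum_k\delta_kI(X;Y|X_{>k},Z),$$
evaluated with $\hat S=S$ and independent uniform $C_k$. Applying the equality case of (8) for each value of $Z$ gives $\Psi^*=\mathbb E\,\Phi_u(p_{S|Z})+\ell\cdot p+c_1$. By (8) and Lemma 4,
$$\Psi^*-\Psi_0\ge g(\lambda)-3\epsilon .\tag{9}$$

**The final channel.** Fix $N\ge2$. In each slot an encoder is either idle or active. An active encoder supplies $N$ inputs of the basic channel. If all encoders are active, $Y$ consists of the outputs of $N$ independent uses of the basic channel. Otherwise $Y$ is a blank. The decoder also receives $Z$. The distortion is one when active and zero when idle, and $\Delta_k=1/N$.

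Write $H_Z=\sum_k\delta_kH(S|S_{>k},Z)$. In a block of $N$ slots, let the encoders be active only in the last slot, where they supply their $N$ host samples and independent uniform symbols $C_k$. By (6) and Proposition 1,
$$\sigma(\lambda)\ge\sigma_N(\lambda)\ge\Psi^*-H_Z .\tag{10}$$

Now take any input law for blocks of length $m$ that meets the distortion constraints. Let $E$ record which encoders are active in which slots. Then
$$I(T^m;Y^m|T_{>k}^m,Z^m,Q)\le H(E)+I(S^m;Y^m|T_{>k}^m,Z^m,Q,E)+I(X^m;Y^m|X_{>k}^m,S^m,Q,E).$$
The three terms are bounded as follows.

- By concavity of $h$, the first is at most $mKh(1/N)$.
- The expected number of slots in which all encoders are active is at most $m/N$. If there is no such slot, $Y^m$ is constant. So the second term is at most $(m^2/N)\log|\mathcal S|$.
- Given $(S^m,Q,E)$, the encoders' inputs are independent, because each encoder's part of $E$ is a function of its own input. The basic channel is memoryless and is used at most $m$ times on average. So the third terms, weighted by $\delta_k$, sum to at most $m\Psi_0$.

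By (6),
$$\sigma_m(\lambda)\le\Psi_0-H_Z+\lambda_1\Big[Kh(1/N)+\frac mN\log|\mathcal S|\Big].$$
Combine this with (9) and (10), take $N$ large, and rename $\epsilon$. This proves part b). ∎

### E. Proof of Corollary 2

We use natural logarithms here. Let $\bar S=(S_1+S_2)/2$ and $\theta^*=2\rho/(1+\rho)$. For any $U\leftrightarrow S\leftrightarrow Z$, we have $I(U;Z)=\theta I(U;S)$ and $I(U;Z|S_2)=\theta I(U;S|S_2)$.

*Necessity.* Take $\lambda=\mathbf 1$, and let $U_2\in\{-1,1\}$ satisfy $\mathbb E[U_2|S]=\epsilon\bar S$. For every decoupling variable $V$, Pinsker's inequality gives
$$I(U_2;V)\ge\frac{\epsilon^2}2\,\mathbb E\big[\mathbb E[\bar S|V]^2\big]\ge\frac{\epsilon^2}2\,\mathbb E\big[\mathbb E[S_1|V]\,\mathbb E[S_2|V]\big]=\frac{\epsilon^2\rho}2 .$$
On the other hand, $I(U_2;Z)=\theta(1+\rho)\epsilon^2/4+O(\epsilon^4)$. Hence $g(\mathbf 1)>0$ when $\theta<\theta^*$.

*Sufficiency.* Let $a=\sqrt\rho$. Let $V$ be a uniform sign, and obtain $S_1,S_2$ by multiplying $V$ by independent signs of mean $a$. Then $V$ decouples the hosts and $\mathbb E[V|S]=(\theta^*/a)\bar S$. By symmetry it suffices to prove, for all $U\leftrightarrow S\leftrightarrow V$, that
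$$I(U;V)\le\theta^*I(U;S),\qquad I(U;V|S_2)\le\theta^*I(U;S|S_2).\tag{11}$$

For $x\ge0$ and $t=\tanh(x/2)$,
$$\frac{d}{dx}\,\theta^*\ln\mathbb E e^{x\bar S}=\frac{2a^2t}{1+a^2t^2}=a\tanh\big(2\operatorname{artanh}(at)\big)\le a\tanh(ax),$$
because $\operatorname{artanh}$ is convex on $[0,1)$. Integrating and using symmetry gives $\theta^*\ln\mathbb Ee^{x\bar S}\le\ln\cosh(ax)$ for all $x$. For any law $r$ of $S$, the variational formula for divergence then gives
$$\theta^*D(r\|p)\ge\sup_x\big[ax\,\mathbb E_rV-\ln\cosh(ax)\big]=D(r_V\|p_V).$$
Averaging over $r=p_{S|U}$ proves the first inequality in (11).

For the second, condition on $S_2=1$; the other value is symmetric. If $S_1=1$ has probability $x$, then $V=1$ has probability
$$y=bx+\tfrac12(1-x),\qquad b=\frac{(1+a)^2}{2(1+\rho)}.$$
The Cauchy–Schwarz inequality gives
$$y(1-y)\ge\tfrac12x(1-x)\big(\sqrt b+\sqrt{1-b}\big)^2=\frac{x(1-x)}{1+\rho}.$$
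Since $(b-\frac12)^2=\rho/(1+\rho)^2$, the function $\frac{\rho}{1+\rho}h(x)-h(y)$ has nonpositive second derivative in $x$. Jensen's inequality proves the second inequality in (11), even with $\theta^*/2$ in place of $\theta^*$. ∎

### F. Proof of Theorem 5

Let $\zeta=\sum_k\Pr[\gamma_k(X_k)\ne S_k]$. For a code, let $\bar\zeta$ be the time average of this quantity. Put $c_2=\log(1/\min\omega)$.

*Step 1: A single-letter inequality.* We claim that there is $b>0$ such that, for all $p$ near $p_0$ and all kernels $\kappa'$,
$$\mathcal L_p(\kappa')+b\,\zeta(\kappa')\le\max\mathcal L_p .\tag{12}$$
It suffices to show that all maximizers of the left side have $\zeta=0$ when $(p,b)$ is near $(p_0,0)$.

Suppose not. Then there is a sequence $(p_j,b_j)\to(p_0,0)$ with convergent maximizers, all using one fixed pair $(x_k,s_k)$ with $\gamma_k(x_k)\ne s_k$. By the first-order conditions, $x_k$ maximizes (3) to within $b_j$. The limit kernel maximizes $\mathcal L_{p_0}$, and (3) is continuous because $\omega$ is positive. So $x_k$ is a best response to $s_k$ in the limit. This contradicts Definition 5.

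*Step 2: Codes with $\bar\zeta=0$.* Write $\gamma(x)=(\gamma_k(x_k))_k$. As in Appendix C, there are numbers $e(s|y)$ that sum to one over $s$ and satisfy $\sum_ye(s|y)\omega(y|x)=1\{s=\gamma(x)\}$. For a small fixed $\tau>0$,
$$a(z|y)=\tau e(z|y)+(1-\tau)/|\mathcal S|$$
is a kernel. For a code with $\bar\zeta=0$, it produces an i.i.d. sequence $Z^n$ with
$$p(z|s)=\tau1\{z=s\}+(1-\tau)/|\mathcal S|.$$
Since the $Z(i)$ are independent,
$$H(Y^n,Z^n)\le\sum_i\big[H(Z(i)|Z^{-i})+H(Y(i)|Z^n)\big]=\sum_iH\big(Y(i),Z(i)|Z^{-i}\big).$$
Subtracting $H(Z^n|Y^n)=\sum_iH(Z(i)|Y(i))$ gives
$$H(Y^n)\le\sum_iH\big(Y(i)|Z^{-i}\big).\tag{13}$$
The law of $(Y(i),Z^{-i})$ is unchanged if $Z^n$ is instead drawn directly from $S^n$ by $p(z|s)$. We draw it that way from now on.

*Step 3: General codes.* We use the continuity argument of Polyanskiy and Wu [16]. Each $\gamma_k$ is onto, since every $s_k$ has a best response. Replace each input symbol with $\gamma_k(X_k(i))\ne S_k(i)$ by one for which equality holds. Let $\tilde Y^n$ be the new output, coupled to agree with $Y^n$ wherever the inputs agree. The two outputs differ in at most $n\bar\zeta$ positions on average.

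Changing one letter of $y^n$ changes $\log p_{\tilde Y^n}(y^n)$ by at most $c_2$. Hence
$$H(Y^n)\le\mathbb E\big[-\log p_{\tilde Y^n}(Y^n)\big]\le H(\tilde Y^n)+c_2n\bar\zeta .$$
The same argument for a single letter, conditioned on $Z^{-i}$, gives
$$H(\tilde Y(i)|Z^{-i})\le H(Y(i)|Z^{-i})+c_2\Pr[Y(i)\ne\tilde Y(i)].$$
So (13) holds for every code once $2c_2n\bar\zeta$ is added on the right.

Choose $\theta\in(0,1)$ with $2c_2\theta\le b$. Combine this inequality, with weight $\theta$, and $H(Y^n)\le\sum_iH(Y(i))$, with weight $1-\theta$. The result is
$$H(Y^n)\le\sum_i\big[H(Y(i))-\theta I(Y(i);Z^{-i})\big]+bn\bar\zeta .\tag{14}$$

*Step 4: Decoupling.* Let $\tilde Z$ equal $Z$ with probability $\theta$ and be an erasure otherwise. Because the $Z(j)$ are independent, the information between $Y(i)$ and $Z(j)$ can only increase when we condition on more of the other letters of $Z^{-i}$. The chain rule therefore gives
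$$I(Y(i);\tilde Z^{-i})\le\theta I(Y(i);Z^{-i}).$$

The channel from $S$ to $\tilde Z$ has linearly independent rows and does not depend on $p$. By Appendix C, for all $p$ near $p_0$ a decoupling variable $V$ can be drawn from $\tilde Z$. Data processing and (14) give
$$H(Y^n)\le\sum_iH(Y(i)|V^{-i})+bn\bar\zeta .$$

Apply Lemma 1 with the constant view, and let $\kappa_Q$ be the kernels of $\bar P$ given $Q$. By (12),
$$\frac1nI(X^n;Y^n)-\sum_k\mu_kD_k\le\mathbb E\big[\mathcal L_p(\kappa_Q)+b\,\zeta(\kappa_Q)\big]\le\max\mathcal L_p .$$
By (5), $\sigma(\mathbf 1)\le\max\mathcal L_p+\mu\cdot\Delta-H(S)$. For the distortion vector of a maximizer $\kappa$, the right side equals $I(X;Y)-H(S)$, which is at most $\sigma_1(\mathbf 1)$. ∎

### G. Proof of Theorem 6 and Corollary 3

Keep $p_Y$ and $\iota$ fixed at their values under $(p_0,\kappa)$. Let $\mathbb E_c$ denote expectation under $(p_c,\kappa)$.

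*Single-letter bound.* By uniqueness, maximizers $\kappa_c$ of $\mathcal L_{p_c}$ tend to $\kappa$ as $c\to0$. The derivative of $\mathcal L_{p_c}(\kappa')$ in $c$ is continuous near $(0,\kappa)$, and $\mathcal L_{p_0}(\kappa_c)\le\mathcal L_{p_0}(\kappa)$. Hence
$$\max\mathcal L_{p_c}\le\mathcal L_{p_c}(\kappa)+o(|c|).$$
The distortions of $\kappa$ do not depend on $c$, and its mutual information is at most $\mathbb E_c\,\iota(X)$. Therefore
$$\sigma_1(\mathbf 1)+H(S)\le\max\mathcal L_{p_c}+\mu\cdot\Delta\le\mathbb E_c\,\iota(X)+o(|c|).\tag{15}$$

*Two-letter scheme.* For signs $\eta_k=\pm1$, let Encoder $k$ use the kernel
$$\kappa_k(x|s)\,\kappa_k(x'|s')\,\big[1+\eta_k\,\phi_k(x,s)\,\psi_k(x',s')\big].$$
This is a kernel because $\mathbb E[\phi_k|S_k]=0$. Each letter keeps its original law, so the distortions are $\Delta$.

Since $\mathbb E[\psi_k|X_k]=0$, the symbols $X_k$ and $X_k'$ are independent. At $c=0$ the output pair therefore has law $p_Y\times p_Y$. For small $c$, its divergence from that law is $O(c^2)$. Consequently,
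$$I(X,X';Y,Y')=\mathbb E[\iota(X)+\iota(X')]-O(c^2).$$
Expand the product of the two encoders' kernels, and use $\mathbb E_c\phi_k=\mathbb E_c\psi_k=\mathbb E_c[\phi_1\phi_2]=0$. This gives
$$\begin{aligned}
\mathbb E[\iota(X)+\iota(X')]&=2\,\mathbb E_c\,\iota(X)+\eta_1\eta_2\,\mathbb E_c[\phi_1\phi_2\iota(X)]\,\mathbb E_c[\psi_1\psi_2]\\
&=2\,\mathbb E_c\,\iota(X)+\eta_1\eta_2\,\alpha\beta c+O(c^2).
\end{aligned}$$
Choose the signs to make the middle term nonnegative. Then
$$\sigma_2(\mathbf 1)+H(S)\ge\mathbb E_c\,\iota(X)+\tfrac12|\alpha\beta c|-O(c^2).$$
Together with (15), this proves Theorem 6.

*The adder channel.* Let $f(r)=2h(r)-2r(1-r)$, the entropy of the binomial law with parameters $2$ and $r$. This function is strictly concave and symmetric about $1/2$. Take $\mu_1=\mu_2=f'(r)/2>0$.

For independent inputs with means $\bar r\pm t$, the output law is the binomial law with parameter $\bar r$ plus $t^2(-1,2,-1)$. By concavity of entropy, $H(Y)\le f(\bar r)-2t^2$. The distortion of Encoder $k$ is at least $\mathbb EX_k-\pi$, with equality only if a one is never changed to a zero. Hence
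$$\mathcal L_{p_0}\le f(\bar r)-2t^2-f'(r)(\bar r-\pi).$$
The unique maximizer therefore keeps every one and changes a zero with probability $\Delta/(1-\pi)$.

Take $\phi_k=X_k-\mathbb E[X_k|S_k]$, $\psi_k=S_k-\mathbb E[S_k|X_k]$, and $\xi(s)=(-1)^{s_1+s_2}$. Here $\iota(x)$ equals $2x_1x_2$ plus an affine function, so
$$\alpha=2\Big(\frac{\Delta(1-r)}{1-\pi}\Big)^2,\qquad \beta=\Big(\frac{\Delta}{r(1-\pi)}\Big)^2 .$$
This gives the stated gap.

Finally, at $c=0$ the two-letter scheme has per-letter individual bounds $h(r)-h(\pi)$ and sum bound $f(r)-2h(\pi)$. Under the last hypothesis of Corollary 3, all three are positive, and they remain positive for small $c$. By submodularity, the sum bound is then attained at a strictly positive rate pair. Proposition 1 c) removes the links. ∎

## References

[1] S. Kotagiri and J. N. Laneman, "Variations on information embedding in multiple access and broadcast channels," arXiv:0711.2762, 2007.

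[2] T. Kalker and F. M. J. Willems, "Capacity bounds and constructions for reversible data-hiding," in *Proc. Int. Conf. Digital Signal Processing*, 2002.

[3] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[4] G. Dueck, "A note on the multiple access channel with correlated sources," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[5] W. Kang and S. Ulukus, "A new data processing inequality and its applications in distributed source and channel coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] A. Lapidoth and M. Wigger, "A necessary condition for the transmissibility of correlated sources over a MAC," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[7] B. Güler, D. Gündüz, and A. Yener, "Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

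[8] D. Gündüz, E. Erkip, A. Goldsmith, and H. V. Poor, "Source and channel coding for correlated sources over multiuser channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] A. Lapidoth and B. Ni, "Rates and nearly-lossless state over a multi-access channel with causal state information," arXiv:2610.41860, 2026.

[10] G. Como and S. Yüksel, "On the capacity of memoryless finite-state multiple-access channels with asymmetric state information at the encoders," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[12] W. Liu, G. Xu, and B. Chen, "The common information of N dependent random variables," in *Proc. Allerton Conf.*, 2010.

[13] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[14] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

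[15] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.
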